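# HOW LARGE MUST THE SCALAR ERRORS BE TO ACCELERATE THE EPSILON-DESCENT ALGORITHM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The abstract epsilon-descent algorithm of Castillo Ventura and Papa Quiroz relaxes the sufficient descent condition, with constant $\theta$, by prescribed scalar errors $\epsilon_k$. We determine how much speed these errors can provide on convex functions with $L$-Lipschitz gradient in an infinite-dimensional Hilbert space. We consider deterministic methods that start within distance $R$ of a minimizer, examine the function only at their iterates, and have relative error constant $\kappa\ge5\Lambda$, where $\Lambda=L+2\theta$. Suppose that $8\epsilon_kk^2\log k/(\Lambda R^2)\to c$. If $c<1$, the best worst-case optimality gap after $N$ steps is asymptotic to $(1-c)\Lambda R^2/(8N)$. If $c\ge1$, it is $N^{-2c/(1+c)+o(1)}$. For nonincreasing errors, the rate $O(N^{-2})$ is attainable if and only if $\liminf k^2\epsilon_k>0$.

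**Mathematics Subject Classification.** 90C25, 90C60, 65K05.

**Keywords.** Descent methods, scalar error, acceleration, lower complexity bounds.

## 1. Introduction

Sufficient descent conditions simplify the analysis of an algorithm, but they limit the length of its steps. This paper measures how far such a condition must be relaxed before acceleration becomes possible.

Attouch *et al.* [2] studied abstract sequences that satisfy a sufficient descent condition and a relative error condition. Frankel *et al.* [9] allowed an additive error in the latter. Castillo Ventura and Papa Quiroz [5] allowed errors in both. Their algorithm fixes $\theta,\kappa>0$ and nonnegative sequences $\{\epsilon_k\}\in\ell^1$ and $\beta_k\to0$ in advance, and requires

$$g(x^{k+1})+\theta\|x^{k+1}-x^k\|^2\le g(x^k)+\epsilon_{k+1},\tag{1}$$

$$\|v^{k+1}\|\le\kappa\|x^{k+1}-x^k\|+\beta_{k+1}\quad\text{for some }v^{k+1}\in\partial_{\epsilon_{k+1}}g(x^{k+1}).\tag{2}$$

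They studied the criticality of accumulation points. They also reported that the choice $\epsilon_k=2^{-k}$ saves iterations in two examples, and they closed by asking whether scalar errors increase the speed of convergence ([5], Sects. 8 and 9). We answer this question, in the worst-case sense, for smooth convex functions.

The two extreme cases are well understood. Without (1), the optimal rate is of order $N^{-2}$ [15, 16], and Drori [7] found its exact constant. The gradient method with a constant step has rate of order $N^{-1}$, with exact constants due to Drori and Teboulle [8] and Kim [13]. Long steps that give up descent improve on this rate [1, 10], within limits proved for predetermined stepsizes [14, 19]. It is also known that accelerated methods with extra friction take steps of length $O(1/k)$ [3, 6, 17], which suggests that errors of order $k^{-2}$ suffice. We know of no earlier optimal rate under prescribed errors in (1).

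Let $\mathcal E_N$ be the best worst-case gap $g(x^N)-\min g$ among deterministic methods that satisfy (1)–(2) and examine $g$ only at their iterates. The worst case is over convex functions on an infinite-dimensional Hilbert space with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x^0$. Assume $\kappa\ge5\Lambda$, and put

$$\Lambda=L+2\theta,\qquad c=\lim_{k\to\infty}\frac{8\,\epsilon_k\,k^2\log k}{\Lambda R^2}\in[0,+\infty]\tag{3}$$

when the limit exists. We prove the following.

(a) If $c<1$, then $\mathcal E_N\sim(1-c)\Lambda R^2/(8N)$. In particular, the errors $2^{-k}$ do not even improve the leading constant.

(b) If $c\ge1$, then $\mathcal E_N=N^{-2c/(1+c)+o(1)}$. Thus every exponent between $1$ and $2$ is optimal for some summable error sequence.

(c) For nonincreasing errors, $\mathcal E_N=O(N^{-2})$ if and only if $\liminf k^2\epsilon_k>0$.

The exponent in (b) has a heuristic explanation. Take $R=\Lambda=1$. Lack of information keeps the gap near $N^{-2\zeta^2}$ during the first $N^{\zeta^2}$ steps. The remaining errors pay for a path of length $S=(1-\zeta)\sqrt{c\log N}$, and such a path reduces the gap by the factor $e^{-2S^2}$ in the worst case. The minimum of $2\zeta^2+2c(1-\zeta)^2$ is $2c/(1+c)$. A proof must also handle methods that save their errors by moving uphill and spend them later.

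Section 2 fixes the model and recalls some tools. Section 3 presents an accelerated algorithm with the epsilon-descent property. Section 4 constructs the hard functions. Section 5 proves the rates, and Section 6 gives conclusions.

## 2. Basic concepts

Throughout, $H$ is an infinite-dimensional real Hilbert space, $x^0\in H$, $L,R,\theta>0$ and $\kappa\ge5\Lambda$. The nonnegative sequences $\{\epsilon_k\}$ and $\{\beta_k\}$ are fixed. We write $t_+=\max\{t,0\}$.

**Definition 2.1.** The class $\mathcal F$ consists of the convex functions $g:H\to\mathbb R$ that have an $L$-Lipschitz gradient and a minimizer $x^*$ with $\|x^*-x^0\|\le R$. We put $\delta(x)=g(x)-\min g$.

**Definition 2.2.** A *local method* with horizon $N$ assigns points $x^1,\dots,x^N$ to each $g\in\mathcal F$, subject to the following rule. If $\tilde g\in\mathcal F$ coincides with $g$ near $x^0,\dots,x^k$, then both functions receive the same points $x^1,\dots,x^{k+1}$. The method is *admissible* if (1) and (2) hold for all $g\in\mathcal F$ and $k<N$. We define

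$$\mathcal E_N=\inf_{\text{admissible methods}}\ \sup_{g\in\mathcal F}\ \delta(x^N).$$

A local method may use unlimited memory and may know all the parameters. Every point at which it examines $g$ counts as an iterate. We disregard stopping tests.

**Remark 2.1.** Replacing $g$ by $g(x^0+R\,\cdot)/(\Lambda R^2)$ divides $L,\theta,\kappa$ by $\Lambda$, and divides $\epsilon_k$ and $\mathcal E_N$ by $\Lambda R^2$. In the auxiliary results and in all proofs we therefore assume

$$x^0=0,\qquad R=1,\qquad L+2\theta=1.$$

**Lemma 2.1** ([4], Chap. 18). *For $g\in\mathcal F$ and $x,y\in H$,*

$$0\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\tfrac L2\|y-x\|^2,\qquad \|\nabla g(x)-\nabla g(y)\|^2\le L\langle\nabla g(x)-\nabla g(y),x-y\rangle .$$

Since $L<1$, the point $p=x-\nabla g(x)$ satisfies

$$g(p)\le g(y)+\langle\nabla g(x),x-y\rangle-\tfrac12\|\nabla g(x)\|^2\qquad\forall y\in H.\tag{4}$$

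For $y=x^*$ this reads

$$\delta(p)+\tfrac12\|p-x^*\|^2\le\tfrac12\|x-x^*\|^2.\tag{5}$$

**Lemma 2.2** ([4], Chaps. 12, 16 and 18). *Let $F$ be the maximum of finitely many convex $C^1$ functions $\psi_i$, and let $\xi>0$. The function $x\mapsto\min_u\{F(u)+\frac\xi2\|u-x\|^2\}$ is convex with $\xi$-Lipschitz gradient. The minimizer $Px$ is unique and continuous in $x$. Moreover, $\xi(x-Px)$ is a convex combination of the gradients $\nabla\psi_i(Px)$ for which $\psi_i(Px)=F(Px)$.*

The next estimate is an asymptotic form of the bound in [13]. We include a short proof.

**Lemma 2.3.** *Let $g\in\mathcal F$ and $y^{i+1}=y^i-2\nabla g(y^i)$. Then $\delta(y^i)$ is nonincreasing, and*

$$8n\,\delta(y^n)\le\|y^0-x^*\|^2+2\delta(y^0)/(1-L)^2 .$$

*Proof.* Write $G_i=\nabla g(y^i)$, $\delta_i=\delta(y^i)$ and $r_i=\|y^i-x^*\|$. Lemma 2.1 gives

$$\delta_i-\delta_{i+1}\ge2(1-L)\|G_i\|^2,\qquad \|G_{i+1}-G_i\|^2\le\tfrac L{1-L}\big(\|G_i\|^2-\|G_{i+1}\|^2\big).$$

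In particular, $\|G_i\|$ is nonincreasing. By convexity,

$$\delta_i-\delta_{i+1}\ge2\langle G_{i+1},G_i\rangle=\|G_i\|^2+\|G_{i+1}\|^2-\|G_{i+1}-G_i\|^2.$$

Summation gives $\delta_i\ge\delta_n+2(n-i)\|G_n\|^2-\frac L{1-L}\|G_i\|^2$. Convexity also gives $r_{i+1}^2\le r_i^2-4\delta_i+4\|G_i\|^2$. Hence

$$r_0^2+\frac4{1-L}\sum_{i<n}\|G_i\|^2\ge4n\delta_n+r_n^2+4n^2\|G_n\|^2\ge4n\delta_n+4nr_n\|G_n\|\ge8n\delta_n .$$

Finally, $\sum_i\|G_i\|^2\le\delta_0/(2(1-L))$. □

## 3. An accelerated algorithm with epsilon-descent property

Write $G^k=\nabla g(x^k)$ and $p^k=x^k-G^k$, and consider the test

$$\|x^{k+1}-p^k\|^2\le\|G^k\|^2+2\epsilon_{k+1},\qquad\|G^k\|\le4\|x^{k+1}-x^k\|.\tag{6}$$

These are the conditions of the inexact gradient method of [5], Section 4.1. Checking them requires no further evaluation of $g$.

With $d=x^{k+1}-x^k$, the first inequality says $\langle G^k,d\rangle+\frac12\|d\|^2\le\epsilon_{k+1}$, which implies (1) by Lemma 2.1. The second gives $\|G^{k+1}\|\le5\|d\|$, which implies (2). The steps $d=-G^k$ and $d=-2G^k$ always pass the test.

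The following algorithm is a Nesterov scheme [16] with extra friction, in the spirit of [3, 6, 17]. Its momentum is selected by (6).

---

**Algorithm A.** Largest admissible momentum.

**Step 0:** Choose $\omega\ge2$. Set $A_0=1+\omega$, $z^0=p^0$ and $k=0$.

**Step 1:** Put $\bar\tau_k=1/(\sqrt{A_k}+1+\omega)$. Take the largest $\tau_k\in[0,\bar\tau_k]$ for which (6) holds with

$$x^{k+1}=p^k+s^k,\qquad s^k=\tau_k(z^k-p^k).$$

**Step 2:** Evaluate $G^{k+1}$ and set

$$\alpha_k=\frac{A_k\tau_k}{1-(1+\omega)\tau_k},\qquad z^{k+1}=z^k-\omega s^k-\alpha_kG^{k+1},\qquad A_{k+1}=A_k+\alpha_k+\omega .$$

Increase $k$ by one and go to Step 1.

---

The values of $\tau_k$ that pass the test form a closed set containing $0$, so the algorithm is well defined. The bound $\tau_k\le\bar\tau_k$ is equivalent to $\alpha_k^2\le A_k$.

**Proposition 3.1.** *Let $V_k=A_k\delta(p^k)+\frac12\|z^k-x^*\|^2+\frac\omega2\|p^k-x^*\|^2$. Then*

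$$V_0\le\frac{1+\omega}2,\qquad V_{k+1}\le V_k-\frac{\omega\|s^k\|^2}{\log(A_{k+1}/A_k)}.$$

*In particular, $\delta(p^k)\le(1+\omega)/(2A_k)\le1/k$ for $k\ge1$.*

*Proof.* The bound on $V_0$ follows from (5). Put $\tilde z=z^k-\omega s^k$. The definition of $\alpha_k$ gives $A_k(x^{k+1}-p^k)=\alpha_k(\tilde z-x^{k+1})$. Apply (4) at $x^{k+1}$ with $y=p^k$ and with $y=x^*$, using the weights $A_k$ and $\alpha_k$. We obtain

$$\begin{aligned}(A_k+\alpha_k)\delta(p^{k+1})-A_k\delta(p^k)&\le\alpha_k\langle G^{k+1},\tilde z-x^*\rangle-\tfrac12\alpha_k^2\|G^{k+1}\|^2\\&=\tfrac12\|\tilde z-x^*\|^2-\tfrac12\|z^{k+1}-x^*\|^2 .\end{aligned}$$

Add $\omega$ times (5) at $x^{k+1}$ and expand the squares:

$$\begin{aligned}V_{k+1}&\le A_k\delta(p^k)+\tfrac12\|z^k-\omega s^k-x^*\|^2+\tfrac\omega2\|p^k+s^k-x^*\|^2\\&=V_k-\omega\langle s^k,z^k-p^k\rangle+\tfrac12\omega(1+\omega)\|s^k\|^2 .\end{aligned}$$

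This settles the case $\tau_k=0$. Otherwise the decrease is at least $\omega\|s^k\|^2$ times

$$\frac1{\tau_k}-\frac{1+\omega}2\ge\frac{A_k}{\alpha_k}+\frac12\ge\frac1{\log(1+\alpha_k/A_k)}\ge\frac1{\log(A_{k+1}/A_k)},$$

where we used $\log(1+u)\ge2u/(2+u)$. The last assertion follows from $A_k\ge\omega k$. □

**Lemma 3.1.** *Let $\gamma=1/(10\sqrt{1+\omega})$. For each $k$, either $\sqrt{A_{k+1}}\ge\sqrt{A_k}+\gamma$ or $\|s^k\|\ge\sqrt{2\epsilon_{k+1}}$.*

*Proof.* Put $G=\|G^k\|$, $\rho=\sqrt{2\epsilon_{k+1}}$, $S=\sqrt{G^2+\rho^2}$ and $w=\bar\tau_k\|z^k-p^k\|$. Every momentum whose length lies in $[0,3G/4]\cup[5G/4,S]$ passes (6).

Suppose that $w>\max\{5G/4,S\}$. If $\rho\le3G/4$, the length $\rho$ is available and passes. If $\rho>3G/4$, then $S>5G/4$, and the length $S$ is available and passes. In both cases $\|s^k\|\ge\rho$.

If $w\le5G/4$, then $3\bar\tau_k/5$ passes. If $5G/4<w\le S$, then $\bar\tau_k$ passes. In these cases $A_k\ge1+\omega$ gives $\alpha_k\ge\frac35A_k\bar\tau_k\ge3\gamma\sqrt{A_k}$. Hence $A_{k+1}\ge(\sqrt{A_k}+\gamma)^2$. □

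**Proposition 3.2.** *Suppose that $\sqrt{2\epsilon_k}\ge\rho_k\ge0$ for $k>j_0$, where $\{\rho_k\}$ is nonincreasing. There is $C=C(\omega,j_0)$ such that, for every $g\in\mathcal F$ and $K\ge j_0$, some $j\in\{j_0,\dots,K\}$ satisfies $A_j\ge(j+1)^2/C$ and*

$$2\Big(1-\frac1\omega\Big)^2\Big(\sum_{k=j+1}^K\rho_k\Big)^2\le\Delta_K\log\frac{A_K}{A_j},\qquad\Delta_K:=1+\frac1\omega-\|p^K-x^*\|^2\ge0.\tag{7}$$

*Proof.* Let $j$ be the largest index in $\{j_0,\dots,K\}$ with $\sqrt{A_j}\ge\gamma(j+1-j_0)/\omega$. The index $j_0$ qualifies, and the first claim holds with $C=(\omega(j_0+1)/\gamma)^2$.

Call $k$ *full* if the first alternative of Lemma 3.1 holds. For $j<l\le K$, the number of full indices in $\{j,\dots,l-1\}$ is at most $(\sqrt{A_l}-\sqrt{A_j})/\gamma<(l-j)/\omega$. Since $\{\rho_k\}$ is nonincreasing, summation by parts shows that the full indices carry at most the fraction $1/\omega$ of $\sum_{k=j}^{K-1}\rho_{k+1}$. Therefore

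$$\sum_{k=j}^{K-1}\|s^k\|\ge\Big(1-\frac1\omega\Big)\sum_{k=j+1}^K\rho_k .$$

Proposition 3.1 gives

$$\sum_{k=j}^{K-1}\frac{\|s^k\|^2}{\log(A_{k+1}/A_k)}\le\frac{V_0-V_K}\omega\le\frac{\Delta_K}2 .$$

The Cauchy–Schwarz inequality now gives (7). □

## 4. Hard functions for epsilon-descent methods

We use a smoothed maximum of orthogonal pieces chosen by a resisting oracle, as in [12, 15]. Orthogonal directions at geometrically spaced scales were used by Gupta *et al.* [11] to make gradient paths long. Here each piece is also smoothed before the maximum is taken. As a result, a new piece stays invisible until the objective value is nearly down to its height, so a method that stores its errors by moving uphill learns no new direction while it stays there.

### 4.1. Ladders

Fix $0<\xi<\min\{L,1/100\}$.

**Definition 4.1.** A *ladder* is a list of *rungs* $(a_i,b_i)_{i=1}^n$, with widths $a_i>0$ and heights $b_i>0$, such that $(1+\xi)^2\sum_ia_i^2\le1$ and

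$$\sigma_i:=\frac{b_i}{\xi a_i^2}\le\xi^2\quad(i\le n),\qquad b_{i+1}<(1-\sigma_i)b_i\quad(i<n).\tag{8}$$

Let $h(t)=(t+\xi)_+^2/(4\xi)$ for $t\le\xi$, and $h(t)=t$ for $t\ge\xi$. This function is convex and $C^1$, with $h(t)\ge t_+$, $0\le h'\le1$ and $(h')^2\le h/\xi$. Given orthonormal vectors $e_1,\dots,e_m$, define

$$\psi_i(x)=b_i\,h\Big(1-\frac{\langle e_i,x\rangle}{a_i}\Big),\qquad F_m=\max_{i\le m}\psi_i,\qquad g_m(x)=\min_u\Big\{F_m(u)+\frac\xi2\|u-x\|^2\Big\},$$

and let $P_mx$ be the minimizer. The function $g_m$ is nonnegative and vanishes at $(1+\xi)\sum_{i\le m}a_ie_i$. Hence $g_m\in\mathcal F$ and $\min g_m=0$.

We have $\|\nabla\psi_i\|^2\le\sigma_i\psi_i\le\xi^2\psi_i$. Thus Lemma 2.2 gives

$$P_mx-x\in\sum_{i\le m}[0,\sigma_ia_i]\,e_i,\qquad\|P_mx-x\|^2\le F_m(P_mx),\tag{9}$$

and consequently

$$g_m(x)\ge F_m(P_mx)\ge b_i\Big(1-\sigma_i-\frac{\langle e_i,x\rangle}{a_i}\Big)\qquad(i\le m).\tag{10}$$

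**Lemma 4.1.** *Given a ladder and a local method with horizon $N$, there are orthonormal vectors $e_1,\dots,e_n$ and times $0=k_1\le\dots\le k_n$ in $\{0,\dots,N\}\cup\{\infty\}$, with $k_m\ge m-1$, such that the iterates on $g=g_n$ satisfy:*

(i) *$\langle e_m,x^k\rangle=0$ whenever $k\le\min\{k_m,N\}$;*

(ii) *$g(x^{k_m})\le(1+\xi)b_m$ whenever $k_m\le N$.*

*Proof.* Choose any unit vector $e_1$. At time $k=1,\dots,N$, suppose that $m$ vectors have been chosen, and let $x^k$ be the $k$-th iterate on $g_m$. If $m<n$ and $F_m(P_mx^k)\le b_{m+1}$, set $k_{m+1}=k$ and choose a unit vector $e_{m+1}$ orthogonal to $e_1,\dots,e_m,x^0,\dots,x^k$. After time $N$, choose the remaining vectors in the same way and give them the time $\infty$. At most one vector is added at each finite time, so $k_m\ge m-1$.

We check consistency. Suppose that $m<n$ vectors are present at the end of time $k$. Then

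$$F_m(P_mx^k)>b_{m+1}.$$

If no vector was added at time $k$, this is the failed test. If $e_m$ was added, it follows from (10) and (8).

By (9), every later vector $e_i$ is orthogonal to $P_mx^k$, so $\psi_i(P_mx^k)=b_i\le b_{m+1}$. Thus, for $m'>m$, we have $F_{m'}=F_m$ near $P_mx^k$. Since $F_{m'}\ge F_m$ everywhere and $P_m$ is continuous, $g_{m'}=g_m$ near $x^k$. By induction and locality, the constructed points are the iterates on $g_n$. Property (i) holds by construction.

For $m=1$, property (ii) follows from $g(0)\le F_n(0)=b_1$. For $m\ge2$, put $u=P_{m-1}x^{k_m}$. Then $F_{m-1}(u)\le b_m$ and $\psi_i(u)=b_i$ for $i\ge m$, so $F_n(u)=b_m$. By (9),

$$g(x^{k_m})\le b_m+\tfrac\xi2\|u-x^{k_m}\|^2\le(1+\xi)b_m.\qquad\square$$

From now on, $g$, $e_m$ and $k_m$ are those of Lemma 4.1. Two consequences of (10) are

$$k_n\ge N\ \Longrightarrow\ g(x^N)\ge b_n/2,\tag{11}$$

$$g(y)\le(1+\xi)b_m\ \Longrightarrow\ \langle e_i,y\rangle\ge a_i\big(1-\xi^2-(1+\xi)b_m/b_i\big).\tag{12}$$

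The next lemma is the only place where admissibility enters the lower bounds. It uses (1) alone.

**Lemma 4.2.** *Let the method be admissible and let $k_m\le l\le N$. Let $\nu$ be a unit vector that is a nonnegative combination of $e_1,\dots,e_m$, and put $W(k)=\max_{j\le k}\langle\nu,x^j\rangle$. Then*

$$(1-\xi)\big(W(l)-W(k_m)\big)^2\le2(l-k_m)\Big((1+\xi)b_m-g(x^l)+\sum_{i=k_m+1}^l\epsilon_i\Big).\tag{13}$$

*Proof.* Fix $k_m\le k<l$ and $t>0$. The function

$$\tilde g=g+\tfrac{L-\xi}2\big(\langle\nu,\cdot\rangle-W(k)-t\big)_+^2$$

is convex, has an $L$-Lipschitz gradient, and coincides with $g$ near $x^0,\dots,x^k$. We claim that $\tilde g\in\mathcal F$.

Let $\Pi$ be the projection onto the closed convex set

$$\Big\{\sum_{i\le n}y_ie_i:\ y_i\le(1+\xi)a_i\ \text{for }i\le m,\quad y_i=(1+\xi)a_i\ \text{for }i>m\Big\}.$$

We have $F_n\circ\Pi\le F_n$. Since $\Pi$ is nonexpansive, $g\circ\Pi\le g$. Also $\langle\nu,\Pi y\rangle\le\langle\nu,y\rangle$, so $\tilde g\circ\Pi\le\tilde g$.

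The set $\{\tilde g\le(1+\xi)b_m\}$ contains $x^{k_m}$. By (12), $\Pi$ maps it into the compact box $\{\sum y_ie_i:|y_i|\le(1+\xi)a_i\}$. This box lies in the unit ball, so $\tilde g$ has a minimizer there. The claim follows.

The method therefore produces the same $x^{k+1}$ on $\tilde g$, and (1) holds for $\tilde g$. Let $t\downarrow0$. Using $W(k+1)-W(k)\le\|x^{k+1}-x^k\|$ and $L+2\theta=1$, we get

$$g(x^{k+1})+\tfrac{1-\xi}2\big(W(k+1)-W(k)\big)^2\le g(x^k)+\epsilon_{k+1}.$$

Sum over $k$, then apply the Cauchy–Schwarz inequality and Lemma 4.1(ii). □

### 4.2. Choice of the rungs

For an integer $J\ge1$ and $0<B\le\xi^5/(10J^2)$, define the *initial block*

$$a_i=\xi/\sqrt J,\qquad b_i=(3-i/J)B\qquad(1\le i\le J).\tag{14}$$

Here $\sum a_i^2=\xi^2$, $\sigma_i\le3\xi^2/(10J)$ and $\sigma_ib_i<B/J$. Thus the block is a ladder, and the second inequality in (8) allows the next rung to have any height at most $B$. The time of that rung is at least $J$.

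**Proposition 4.1.** *Let $\zeta\in[1/2,1)$ and $\bar c>0$, and suppose that $\epsilon_k\le\bar c/(8k^2\log k)$ for all large $k$. For every sufficiently large integer $K$ there is a list $(a_i,b_i)_{i\le n_0}$ satisfying (8), with*

$$\sum_{i\le n_0}a_i^2\le\xi^2+(1+10\xi)\,\bar c\,\frac{1-\zeta}\zeta,\qquad b_{n_0}\ge\frac1{8K^{2\zeta}\log^4K},\tag{15}$$

*such that $k_{n_0}>K$ for every ladder that begins with this list and every admissible method with horizon $N\ge K$.*

*Proof.* **The list.** Put $T=\log K$, $J=\lceil K^{\zeta^2}\rceil$ and $q=e^{-\xi}$. For $t\in[J,K]$ define

$$\Phi(t)=T^4\exp\big(2\zeta\sqrt{T\log t}\big),\qquad\mu(t)=\frac{t\Phi'(t)}{\Phi(t)}=\zeta\sqrt{\frac T{\log t}}.$$

On this interval $\Phi(t)\ge T^4t$, and $\mu$ is decreasing with values in $[1/2,1]$.

Let $B=1/\Phi(J)$. Then $B\le T^{-4}K^{-2\zeta^2}\le4T^{-4}J^{-2}$, so the block (14) is available for large $K$. Let $M$ be the least integer with $q^{-M}>4B\Phi(K)$. Since $\Phi(K)=T^4K^{2\zeta}$,

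$$M\le2\zeta(1-\zeta)T/\xi+O(1).$$

Append to (14) the rungs $(a,Bq^m)$, $m=1,\dots,M$, where

$$a=\frac{\lambda\sqrt{1-q^2}}{(1-3\xi)\sqrt{1-\xi}},\qquad\lambda=\frac{(1+\xi)\sqrt{\bar c}}{2\zeta\sqrt T}.$$

Thus $n_0=J+M$. Condition (8) holds for large $K$, because $B/a^2\to0$. The first bound in (15) follows from $1-q^2\le2\xi$ and

$$\frac{(1+\xi)^2}{(1-3\xi)^2(1-\xi)}<1+10\xi .$$

The second follows from $Bq^M\ge q/(4\Phi(K))$.

**A measure of progress.** Write $t_m=k_{J+m}$ and suppose, for a contradiction, that $t_M\le K$. Then all $t_m$ lie in $[J,K]$. Define

$$\nu_m=\sum_{i=1}^mq^{-i}e_{J+i},\qquad W_m=\max_{k\le t_m}\langle\nu_m,x^k\rangle,\qquad U_m=\frac{1-q^2}{(1-3\xi)a}\Big(W_m+\frac a{1-q}\Big).$$

Lemma 4.1(i) gives $W_1=0$, so $U_1\le3$. By (12) at $y=x^{t_m}$,

$$W_m\ge aq^{-m}\sum_{j=0}^{m-1}\big((1-\xi^2)q^j-(1+\xi)q^{2j}\big)\ge aq^{-m}\frac{1-3\xi}{1-q^2}-\frac a{1-q}.$$

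Therefore

$$U_m\ge q^{-m}.\tag{16}$$

Fix $m<M$, and put $k=t_m$, $l=t_{m+1}$ and $v=\sqrt{l/k}$. For large $K$, the assumption on the errors gives

$$2(l-k)\sum_{i=k+1}^l\epsilon_i\le\frac{\bar c\,(l-k)}{4\log k}\Big(\frac1k-\frac1l\Big)=\frac{\bar c}{4\log k}\Big(v-\frac1v\Big)^2.$$

Lemma 4.1(i) gives $W_{m+1}=\max_{j\le l}\langle\nu_m,x^j\rangle$. Also $\|\nu_m\|\le q^{-m}/\sqrt{1-q^2}$. Apply (13) to $\nu_m/\|\nu_m\|$, and then use (16):

$$\begin{aligned}U_{m+1}&\le U_m+q^{-m}\Big[\frac{\mu(k)}{1+\xi}\Big(v-\frac1v\Big)+\frac2\lambda\sqrt{lBq^m}\Big]\\&\le U_m\Big[1+\frac{\mu(k)}{1+\xi}\Big(v-\frac1v\Big)\Big]+\frac2\lambda\sqrt{lBU_m}.\end{aligned}\tag{17}$$

**Saving errors does not help.** The ratio $v$ may be large if the method waits a long time. Nevertheless, for large $K$,

$$1+\frac{\mu(k)}{1+\xi}\Big(v-\frac1v\Big)\le\frac{\Phi(l)}{\Phi(k)}.\tag{18}$$

Indeed, $\mu\ge1/2$ gives $\Phi(t)/\Phi(k)\ge\sqrt{t/k}$ on $[k,l]$, and hence

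$$\frac{\Phi(l)}{\Phi(k)}-1=\int_k^l\frac{\mu(t)\Phi(t)}{t\,\Phi(k)}\,dt\ge2\mu(l)(v-1).$$

It remains to check that $\mu(k)(1+1/v)\le2(1+\xi)\mu(l)$. If $v\ge1/\xi$, this follows from $\mu(k)\le2\mu(l)$. If $v<1/\xi$, then $\mu(k)/\mu(l)=\sqrt{1+2\log v/\log k}\le1+\xi$ for large $K$. This proves (18).

**Conclusion.** Put $Z_m=\sqrt{U_m/(B\Phi(t_m))}$, so that $Z_1\le\sqrt3$. From (17) and (18),

$$Z_{m+1}^2\le Z_m^2+\frac{2Z_m}\lambda\,\frac{\sqrt{l\,\Phi(k)}}{\Phi(l)}\le Z_m^2+\frac{2Z_m}{\lambda T^2}.$$

Thus $Z_{m+1}\le Z_m+1/(\lambda T^2)$. Since $M/(\lambda T^2)=O(T^{-1/2})$, we have $Z_M\le2$ for large $K$. Then (16) gives $q^{-M}\le4B\Phi(K)$, contrary to the choice of $M$. None of the requirements on $K$ depends on the method or on the later rungs. □

## 5. Rate of convergence analysis

**Theorem 5.1.** *Let $H$ be infinite-dimensional, $\Lambda=L+2\theta$ and $\kappa\ge5\Lambda$, and let $\mathcal E_N$ be as in Definition 2.2.*

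(a) *If the limit $c$ in (3) exists and $c<1$, then*

$$\lim_{N\to\infty}N\mathcal E_N=\frac{(1-c)\Lambda R^2}8 .$$

(b) *If the limit exists and $1\le c\le+\infty$, then*

$$\lim_{N\to\infty}\frac{\log(1/\mathcal E_N)}{\log N}=\frac{2c}{1+c},$$

*where the right side is $2$ for $c=+\infty$.*

(c) *If $\{\epsilon_k\}$ is nonincreasing, then $\mathcal E_N=O(N^{-2})$ if and only if $\liminf k^2\epsilon_k>0$.*

*Proof.* We use the normalization of Remark 2.1. All asymptotic estimates below are uniform in the function and in the method.

**Upper bound in (b).** Let $0<c'<c$. For a suitable $j_0$, Proposition 3.2 applies with $\rho_k=\sqrt{c'}/(2k\sqrt{\log k})$. Put

$$T=\log(K+1),\qquad\zeta=\sqrt{\log(j+1)/T}\in[0,1],\qquad c_1=(1-1/\omega)^2c'.$$

Comparison with an integral gives $\sum_{k=j+1}^K\rho_k\ge\sqrt{c'T}(1-\zeta)$. Hence (7) yields

$$2c_1(1-\zeta)^2T\le\Delta_K\big(\log A_K-2\zeta^2T+\log C\big),\tag{19}$$

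and both factors on the right are nonnegative. With $c_2=c_1/(1+1/\omega)$, we obtain

$$\log A_K+\log C\ge2T\big(\zeta^2+c_2(1-\zeta)^2\big)\ge\frac{2c_2}{1+c_2}\,T .$$

Run Algorithm A up to $K=N-1$ and take $x^N=p^K$. This method is admissible, and Proposition 3.1 gives $\mathcal E_N=O(N^{-2c_2/(1+c_2)})$. Let $c'\uparrow c$ and $\omega\to\infty$.

**Upper bound in (a).** Run Algorithm A up to $K=\lfloor N/\log N\rfloor$ and take $x^{K+1}=p^K$. Continue with $x^{k+1}=x^k-2G^k$ until time $N$. All these steps pass (6).

If $A_K\ge N\log N$, then $\delta(x^N)\le\delta(p^K)=o(1/N)$.

Otherwise $\log A_K\le(1+o(1))T$. Suppose that $c>0$, so that (19) is available. Its last factor is nonnegative, so $2\zeta^2\le1+o(1)$, and $1-\zeta\ge1/4$ for large $N$. Since $1-2\zeta^2\le2(1-\zeta)^2$, inequality (19) gives $\Delta_K\ge c_1-o(1)$. If $c=0$, this holds trivially with $c_1=0$. Thus

$$\|p^K-x^*\|^2\le1+1/\omega-c_1+o(1),\qquad\delta(p^K)\le1/K .$$

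Lemma 2.3, with $n=N-K-1$, gives $8N\delta(x^N)\le1+1/\omega-c_1+o(1)$. Letting $\omega\to\infty$ and $c_1\to c$, we get $\limsup8N\mathcal E_N\le1-c$.

**Sufficiency in (c).** Proposition 3.2 applies with $\omega=2$ and $\rho_k=\eta/k$ for some $\eta>0$. With $u=\log((K+1)/(j+1))$, it gives

$$\log A_K+\log C\ge2\log(K+1)-2u+\eta^2u^2/3\ge2\log(K+1)-3/\eta^2 .$$

Taking $x^N=p^{N-1}$ gives $\mathcal E_N=O(N^{-2})$.

**Lower bound in (b).** Use the ladder (14) with $J=N+1$ and $B=\xi^5/(10J^2)$. By (11), $\mathcal E_N\ge\xi^5/(10(N+1)^2)$ for any errors. This classical bound settles the case $c=+\infty$.

For $1\le c<\infty$, take $c/(1+c)<\zeta<1$. Then $\zeta>1/2$ and $c(1-\zeta)/\zeta<1$. For $\bar c>c$ close to $c$ and $\xi$ small, the list in Proposition 4.1 with $K=N$ is a ladder. By (11) and (15),

$$\mathcal E_N\ge\frac1{16N^{2\zeta}\log^4N}$$

for large $N$. Let $\zeta\downarrow c/(1+c)$.

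**Lower bound in (a).** Take $c<\bar c<1$ and $\xi$ so small that

$$r^2:=(1+\xi)^{-2}-10\xi^2-(1+10\xi)\bar c>0,$$

with $r>0$. Put $b=r^2/(4N)$. Apply Proposition 4.1 with $\zeta=1/2$ and $K=\lceil N/\log^5N\rceil$. The last height is at least $\log N/(16N)$. Append the ten rungs

$$(\xi,2^9b),\ (\xi,2^8b),\ \dots,\ (\xi,2b),\ (r,b).$$

For large $N$ the result is a ladder. Let $t_0,\dots,t_9=k_n$ be the times of the appended rungs.

We claim that $t_j>K\log^{j/2}N$. For $j=0$ this follows from Proposition 4.1. Suppose that it holds for some $j\le8$, while

$$t_{j+1}\le K\log^{(j+1)/2}N\le2N/\sqrt{\log N}.$$

Let $e$ be the vector of the rung with time $t_j$. We have $\langle e,x^k\rangle=0$ for $k\le t_j$, and (12) gives $\langle e,x^{t_{j+1}}\rangle\ge\xi/3$. By (13),

$$\frac{(1-\xi)\xi^2}9\le2t_{j+1}\Big(2^{10}b+\frac{\bar c}{8t_j\log t_j}\Big)=O\Big(\frac1{\sqrt{\log N}}\Big),$$

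which is impossible for large $N$. The claim follows. In particular, $k_n>N/\sqrt{\log N}$.

If $k_n\ge N$, then $g(x^N)\ge r^2/(8N)$ by (11). Otherwise $N\sum_{i>k_n}\epsilon_i=o(1)$. Put $y=\langle e_n,x^N\rangle/r$. By (10), $g(x^N)\ge b(1-\xi^2-y)$. If $y>1/2$, then (13) with $\nu=e_n$ gives

$$(1-\xi)y^2\le\tfrac12(y+\xi+\xi^2)+o(1)\le\tfrac12y+\xi$$

for large $N$, so $y\le1/2+3\xi$. In every case,

$$g(x^N)\ge\frac{(1-8\xi)r^2}{8N}.$$

Letting $\xi\downarrow0$ and $\bar c\downarrow c$, we get $\liminf8N\mathcal E_N\ge1-c$.

**Necessity in (c).** Suppose that $J^2\epsilon_J\to0$ along a subsequence. Fix an integer $D\ge2$ and put $N=DJ$. Take the block (14) with $B=\xi^5/(10J^2)$, followed by the rung $(1/2,B)$. This is a ladder with $k_n\ge J$.

If $k_n<N$, then (13) and the monotonicity of the errors give

$$(1-\xi)\langle e_n,x^N\rangle_+^2\le4NB+2N^2\epsilon_J\to0$$

along the subsequence. By (10), $g(x^N)\ge B/2$ for large $J$ in the subsequence. If $k_n\ge N$, the same bound holds by (11). Therefore $\limsup N^2\mathcal E_N\ge D^2\xi^5/20$, and $D$ is arbitrary. □

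**Remark 5.1.** The lower bounds use only (1). The upper bounds use exact gradients, $\beta_k=0$ and the test (6). Hence, on the class $\mathcal F$, Theorem 5.1 also holds for the Clarke and Fenchel versions in [5] (Algorithms 7 and 8). It holds for their inexact gradient method (Algorithm 2) as well, with $\Lambda$ equal to that method's parameter $\theta>L$.

**Remark 5.2.** For $\epsilon_k=k^{-p}$, the optimal rate has order $N^{-2}$ when $1<p\le2$. When $p>2$, we have $\mathcal E_N\sim\Lambda R^2/(8N)$, exactly as without errors. The range $p>2$ is the one in which Sun *et al.* [18] prove finite length for coercive semialgebraic functions, under a corresponding decay of $\beta_k$. For $\epsilon_k=k^{-2}\log^{-s}(k+1)$ with $0<s<1$, the rate is $N^{-2+o(1)}$ but is not $O(N^{-2})$.

## 6. Conclusions

Summable scalar errors can increase the worst-case speed of the epsilon-descent algorithm on smooth convex functions. The transition occurs at $\epsilon_k\sim\Lambda R^2/(8k^2\log k)$. Smaller multiples of this sequence improve only the constant, and larger multiples improve the exponent. Among nonincreasing errors, Nesterov's rate requires errors of order at least $k^{-2}$. Geometric errors give no asymptotic gain in the worst case, although they may help on particular functions, such as the two planar quadratics tested in [5].

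The lower bounds concern deterministic methods without trial points, and the hard function depends on the method and on $N$. We have not treated randomized methods, fixed dimension, or line searches whose rejected points are exempt from (1).
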